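# Minimax Redundancy for Memoryless Sources When the Block Length Is Only Partly Known

Claude

*Autonomous unpublished manuscript*

***Abstract*—A memoryless source on $k$ letters is to be coded sequentially, and the block length $n$ is known only to lie in a set $\mathcal H$. We ask by how much the maximum expected redundancy must exceed, at some $n\in\mathcal H$, the minimax redundancy for that $n$. Suppose all lengths in $\mathcal H$ are at least $\sigma_0k$, where $\sigma_0$ is an absolute constant. We show that the answer, up to an additive absolute constant, is the logarithm of the number of distinct values of $\lfloor (k^3/n)^{1/4}\rfloor$ on $\mathcal H$. For the set of all lengths $n\ge N$ with $N\ge k^3$, the answer has exact order $\sqrt{k^3/N}$. These results measure how far the dependence on $n$ can be removed from the asymptotically minimax codes of Xie and Barron.**

***Index Terms*—Universal coding, minimax redundancy, unknown horizon, Jeffreys' prior, large alphabets, Poisson channel.**

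## I. Introduction

Let $p_\theta^n$ be the law of $n$ independent letters drawn from a distribution $\theta$ on $\{1,\dots,k\}$. The minimax redundancy, in nats and without rounding of codelengths, is

$$R_n=\min_{q}\max_\theta D(p_\theta^n\|q).$$

Xie and Barron [1] proved that, for fixed $k$,

$$R_n=\frac{k-1}{2}\log\frac{n}{2\pi e}+\log\frac{\Gamma(1/2)^k}{\Gamma(k/2)}+o(1).$$

The Jeffreys mixture of Krichevsky and Trofimov [2] can be used without knowing $n$, but it exceeds this value by $\frac12\log(2e)$ for each letter of probability zero. The remedy in [1] places extra prior mass at distance of order $1/n$ from the boundary. The resulting code depends on $n$, and we ask how much of this dependence is necessary.

A *sequential code* is a probability measure $Q$ on infinite sequences. Write $Q^n$ for its marginals, and call $\max_\theta D(p_\theta^n\|Q^n)-R_n$ its *excess* at length $n$. The *price* of a nonempty set $\mathcal H$ of lengths is

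$$\Pi_k(\mathcal H)=\inf_Q\ \sup_{n\in\mathcal H}\Big(\max_\theta D(p_\theta^n\|Q^n)-R_n\Big).$$

The closest earlier work concerns worst-case regret, where the minimax code has a closed form. For that criterion, Watanabe and Roos [3] showed that no horizon-independent strategy is asymptotically minimax in the multinomial model. Bartlett *et al.* [4] studied the exponential families in which the exact minimax strategy is independent of the horizon. For expected redundancy, Baniasadi *et al.* [5] recently made the construction of [1] explicit for finite $n$ and $k$, still with a prior tuned to $n$. We know of no earlier determination of $\Pi_k$.

Put

$$z_n=(k^3/n)^{1/4},\qquad J(\mathcal H)=\#\{\lfloor z_n\rfloor:n\in\mathcal H\}.$$

*Theorem 1:* There are absolute constants $\sigma_0$ and $C$ such that, for every $k\ge2$ and every nonempty set $\mathcal H$ of integers $n\ge\sigma_0k$,

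$$\big|\Pi_k(\mathcal H)-\log J(\mathcal H)\big|\le C.$$

*Theorem 2:* There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $N\ge k^3$,

$$c\sqrt{k^3/N}\le\Pi_k(\{n\ge N\})\le C\sqrt{k^3/N}.$$

Moreover, for each $k\ge2$, no sequential code has excess tending to zero.

*Remark 1:* In the range of Theorem 1, a coder who is told the integer $\lfloor z_n\rfloor$ can stay within a constant of $R_n$. A coder who is not told must pay the full cost of describing that integer. For $N\ge\sigma_0k$ we obtain the following prices, each up to $O(1)$.

| Possible lengths | Price |
|---|---|
| $N\le n\le(1+\delta)N$, where $0\le\delta\le1$ | $\log(1+\delta z_N)$ |
| all $n\ge N$ | $\frac14\log(1+k^3/N)$ |
| all powers of two above $\sigma_0k$ | $\log\log k$ |

Thus a bounded price requires knowing $n$ to relative accuracy of order $(n/k^3)^{1/4}$, for $n$ between $\sigma_0k$ and $k^3$.

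*Remark 2:* The lower bounds apply to all sequential codes, and hence to the Bayes mixture of any fixed prior. We do not show that the upper bounds can be attained by Bayes mixtures. We also do not evaluate $\sigma_0$.

*Remark 3:* Poissonization and conditioning are established tools for large alphabets [6], [7]. Multinomial and Poisson capacities are compared in [8]. The device of multiplying the probability of a zero count by $\sqrt{2e}$ is that of Martinez's Poisson capacity bound [9], and our digamma calculations follow Cheraghchi and Ribeiro [10]. Fan *et al.* [11] analyze the boundary layer of the peak-limited Poisson channel. The main new ingredient here is Proposition 1. It bounds, from both sides, how quickly an optimal mean-limited input ceases to be optimal when it is rescaled.

Section II fixes notation. Sections III and IV prove Theorems 1 and 2. The Appendix contains the estimates for the Poisson channel and their transfer to strings of fixed length.

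## II. Notations and Definitions

The letters $c,C$ denote positive absolute constants. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ are also absolute, and "large" means larger than an absolute constant. The letter counts of a string are $T_1,\dots,T_k$, and $U_m$ is the number of letters absent from its first $m$ positions.

Let $h(p,q)^2=\sum(\sqrt p-\sqrt q)^2$, so that $h^2\le D$. For a prior $W$ with mixture $m^W$ and Bayes risk $I(W)$, we use the identity

$$\int D(p_\theta\|q)\,W(d\theta)=I(W)+D(m^W\|q).\tag{1}$$

Let $\pi_\lambda$ be the Poisson law with mean $\lambda$, and let $E_\lambda$ be expectation for $Y\sim\pi_\lambda$. Put $\ell(a,b)=a\log(a/b)-a+b$. Then

$$D(\pi_a\|\pi_b)=\ell(a,b),\quad \pi_\lambda(y)=\pi_y(y)e^{-\ell(y,\lambda)},\quad(\sqrt a-\sqrt b)^2\le\ell(a,b)\le\frac{(a-b)^2}b.$$

Let $\mathcal C(\sigma)$ be the capacity of the channel $\Lambda\mapsto Y\sim\pi_\Lambda$ subject to $E\Lambda\le\sigma$. It is concave in $\sigma$. We use the standard existence and Kuhn–Tucker conditions for this channel [10], [12]. There is an optimal input $W_\sigma$ of mean $\sigma$, with output law $\nu_\sigma$, and there are numbers $F_\sigma$ and $\beta_\sigma\ge0$ such that

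$$d(\lambda):=D(\pi_\lambda\|\nu_\sigma)\le F_\sigma+\beta_\sigma\lambda\qquad(\lambda\ge0),\tag{2}$$

with equality on the support of $W_\sigma$. In particular $\mathcal C(\sigma)=F_\sigma+\beta_\sigma\sigma$. Let $\nu_\sigma^t$ be the output law for the rescaled input $t\Lambda$, where $\Lambda\sim W_\sigma$. We omit the subscript $\sigma$ when it is fixed.

For a law $\nu$ on the nonnegative integers, define

$$[\nu](x^n)=\frac1{n!}\prod_{i=1}^kT_i!\,\nu(T_i).$$

This is a probability on all finite strings: draw $k$ independent counts from $\nu$ and order the letters at random. Let $\mu_n$ be $[\nu_{n/k}]$ conditioned on length $n$.

Finally, let $\psi$ be the digamma function, with $0\psi(0)=0$, and let $\gamma=\frac12\log(2e)$. Stirling's series with its remainder bounds gives, for integers $y\ge0$,

$$\log\frac{\Gamma(y+\frac12)}{\sqrt\pi}=y\psi(y)-y+\gamma1_{\{y\ge1\}}+\varepsilon_y,\tag{3}$$

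where $\varepsilon_0=0$ and $0\le\varepsilon_y\le1/(12y)$ for $y\ge1$.

## III. Proof of the Main Theorem

We first state three results that are proved in the Appendix.

*Proposition 1. Rescaling the Optimal Input:* For large $\sigma$ the following hold.

(a) $\nu_\sigma(0)=e^{-F_\sigma}\asymp\sigma^{-1/2}$.

(b) $\mathcal C$ has the locally Lipschitz derivative $\beta_\sigma$, and $-\sigma^2\mathcal C''(\sigma)=\frac12+O(\sigma^{-1/2})$ almost everywhere.

(c) $\limsup_{t\to1}h(\nu_\sigma^t,\nu_{t\sigma})/|t-1|\lesssim\sigma^{-1/4}$.

(d) If $t\le1$ and $t\sigma$ is large, then $\nu_\sigma^t(0)\le\big(1-c(1-\sqrt t)\big)\nu_{t\sigma}(0)$.

From now on $\sigma_0$ is a sufficiently large constant.

*Lemma 1. Risk of Product Weights:* Let $k$ be large and $\sigma_0k\le M\le k^3$. There is a nondecreasing function $\tau\ge0$ with the following properties. Put $G(x)=\prod_ie^{\tau(T_i)}$. Whenever $n$ and $k\sigma$ lie in $[M,2M]$,

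$$\max_\theta E_\theta\log\frac{p_\theta^n(X^n)}{G(X^n)\,[\nu_\sigma](X^n)}\le kF_\sigma+n\beta_\sigma+\tfrac12\log n+C.\tag{4}$$

Also, for all $t$ in a neighborhood of $1$,

$$\sum_xG(x)^2\,[\nu_\sigma^t](x)\le C.\tag{5}$$

*Proposition 2. Conditioning on the Length:* Let $k$ be large and $\sigma_0k\le n\le k^3$.

(a) Under $\mu_n$, any $\lceil k/2\rceil$ of the counts have joint density at most $C$ with respect to independent draws from $\nu_{n/k}$.

(b) $R_n=k\,\mathcal C(n/k)-\frac12\log(n/k)+O(1)$, and $\mu_n$ is the mixture of a prior whose Bayes risk is at least $R_n-C$.

Fix a large integer $j_0\ge10$. If $n\ge\sigma_0k$ and $z_n\ge j_0$, then $n\le k^3$ and $k\ge z_n^2\ge j_0^2$. The three results therefore apply to all such lengths.

### A. Lower Bound $\Pi_k(\mathcal H)\ge\log J(\mathcal H)-C$

By (1) and Proposition 2(b), the excess of $Q$ at such a length $n$ is at least

$$D(\mu_n\|Q^n)-C.\tag{6}$$

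We show that the number of unseen letters distinguishes the laws $\mu_n$ from one another.

Let $\sigma_0k\le m\le n$ and $p=\nu_{n/k}^{m/n}(0)$. We claim that

$$E_{\mu_n}(U_m-kp)^2\lesssim z_m^2.\tag{7}$$

Retain each position of the string independently with probability $m/n$. Before conditioning on the length, the $k$ letters are independently absent from the retained string, each with probability $p$. Apply Proposition 2(a) to each half of the alphabet. Under $\mu_n$, the mean square distance from $kp$ of the number of absent letters is then $O(kp)$. This is $O(z_m^2)$ by Proposition 1(a) and (d).

By exchangeability, that number has the law of $U_B$, where $B\sim\mathrm{Binomial}(n,m/n)$ is independent of the string. Now $U_j$ is monotone in $j$, and the integer mean $m$ is a median of $B$. Treating positive and negative deviations separately gives $E(U_m-kp)^2\le2E(U_B-kp)^2$, which proves (7).

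Proposition 1(a) and (d) also give

$$\frac{k\nu_{m/k}(0)-kp}{z_m}\gtrsim z_m\big(1-\sqrt{m/n}\big)\ge z_m-z_n.\tag{8}$$

Choose $n_1<\dots<n_r$ in $\mathcal H$, one for each attained value $\lfloor z_n\rfloor\ge j_0$. Then $J(\mathcal H)\le r+j_0$. If $r=0$, it suffices that the price is nonnegative. Otherwise define

$$\xi_i=\frac{\big(k\nu_{n_i/k}(0)-U_{n_i}\big)_+}{z_{n_i}},\qquad f_j=e^{-\xi_j}\exp\Big(-\sum_{i\le j}e^{-\xi_i}\Big).$$

The function $f_j$ depends only on the first $n_j$ letters. On every sequence, $\sum_jf_j\le\int_0^\infty e^{-u}du=1$.

Under $\mu_{n_j}$, (7) gives $E\xi_j\le C$. For $i<j$ we have $z_{n_i}-z_{n_j}\ge j-i-1$. Hence (7), (8) and Chebyshev's inequality give $Ee^{-\xi_i}\lesssim(j-i)^{-2}$. It follows that $E_{\mu_{n_j}}\log f_j\ge-C$ for every $j$.

For any sequential code $Q$, some $j$ satisfies $E_Qf_j\le1/r$. For that $j$,

$$D(\mu_{n_j}\|Q^{n_j})\ge E_{\mu_{n_j}}\log f_j-\log E_Qf_j\ge\log r-C.$$

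Together with (6), this proves the lower bound.

### B. Upper Bound $\Pi_k(\mathcal H)\le\log J(\mathcal H)+C$

It suffices to find a code with bounded excess on each cell $\{n\ge\sigma_0k:\lfloor z_n\rfloor=j\}$. We then mix these codes uniformly over the cells that meet $\mathcal H$. Cells with $j<j_0$ are covered by (13), which is proved independently in Section IV.

Let $j\ge j_0$, let $M$ be the least element of the cell, and put $w=M/\sqrt k$. Then $1\le w\le M/j$, and the cell lies in $[M,(1+5/j)M]$. We work on the real interval $I=[M,(1+6/j)M]\subset[M,2M]$.

For $a,t\in I$ write $\nu_{a,t}=\nu_{a/k}^{t/a}$. Each $a$ has a neighborhood of radius at most $1$ in which (5) holds for $\nu_{a,t}$ and

$$h(\nu_{a,t},\nu_{t/k})\lesssim\Big(\frac kM\Big)^{1/4}\frac{|t-a|}M,\qquad\nu_{a,t}(y)\ge e^{-1/k}\nu_{a/k}(y)\quad(y\le2M).\tag{9}$$

The first inequality is Proposition 1(c), and the second follows from continuity. By Cousin's lemma, $I$ has a finite partition $t_0<\dots<t_L$ with points $a_l\in[t_{l-1},t_l]$ such that $[t_{l-1},t_l]$ lies in the neighborhood of $a_l$.

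Put $P_{l,t}=[\nu_{a_l,t}]$. With independent $\Lambda_i\sim W_{a_l/k}$,

$$P_{l,t}(x^n)=\frac1{n!}E\prod_i(t\Lambda_i/a_l)^{T_i}e^{-t\Lambda_i/a_l}.$$

Differentiating, and writing $xi$ for $x$ followed by the letter $i$, we get

$$t\,\partial_tP_{l,t}(x^n)=nP_{l,t}(x^n)-(n+1)\sum_iP_{l,t}(x^ni).$$

Define

$$u(x^n)=\sum_l\int_{t_{l-1}}^{t_l}\frac nt\,P_{l,t}(x^n)\,dt,\qquad\delta(x)=u(x)-\sum_iu(xi).$$

Thus $\delta$ measures the failure of $u$ to be consistent across lengths. Integrating the differential identity gives

$$\delta=P_{L,t_L}-P_{1,t_0}+\sum_{l<L}(P_{l,t_l}-P_{l+1,t_l}).$$

Use the Cauchy–Schwarz inequality, (5), (9) and the bound $h([\nu],[\nu'])\le\sqrt k\,h(\nu,\nu')$. They give

$$\sum_xG(x)|\delta(x)|\lesssim1+\sqrt k\sum_{l<L}h(\nu_{a_l,t_l},\nu_{a_{l+1},t_l})\lesssim1+\frac{z_M}{j}\lesssim1.\tag{10}$$

For each finite string $x$, place mass $G(x)|\delta(x)|$ on one infinite extension of $x$. Let $Q$ be the resulting measure after normalization.

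The total of $u$ over strings of length $n$ tends to zero, because the length has mean $t$ under $P_{l,t}$. Hence $u(x)$ is the sum of $\delta(x')$ over all strings $x'$ that begin with $x$. Since $G$ does not decrease when a string is extended, (10) yields

$$Q^n(x^n)\gtrsim G(x^n)u(x^n).$$

Now let $n$ belong to the cell. Keep only $t\in[n,n+w]$ in the definition of $u$, and let $a(t)$ be the point $a_l$ attached to $t$. By (9),

$$Q^n(x^n)\gtrsim G(x^n)\int_n^{n+w}[\nu_{a(t)/k}](x^n)\,dt.$$

Here $|a(t)-n|\le2w$. For $\sigma=a(t)/k$, Proposition 1(b) therefore gives

$$kF_\sigma+n\beta_\sigma\le k\,\mathcal C(n/k)+Ck(w/M)^2=k\,\mathcal C(n/k)+C.$$

Jensen's inequality and (4) now imply

$$\max_\theta D(p_\theta^n\|Q^n)\le k\,\mathcal C(n/k)+\tfrac12\log n-\log w+C.$$

By Proposition 2(b), the right side is $R_n+O(1)$. This proves Theorem 1. ∎

## IV. Block Lengths Beyond $k^3$

Let $m^*$ be the Jeffreys mixture, regarded as a sequential code. For $T\sim\mathrm{Binomial}(n,\vartheta)$ with $\vartheta>0$,

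$$E[T\psi(T)]=n\vartheta\Big(\psi(1)+\sum_{j=1}^{n-1}\frac{1-(1-\vartheta)^j}j\Big)=n\vartheta\big(\psi(n)+\log\vartheta\big)+n\vartheta\sum_{j\ge n}\frac{(1-\vartheta)^j}j.$$

The last term lies between $0$ and $P(T=0)$. Substituting (3) into the Dirichlet integral therefore gives

$$D(p_\theta^n\|m^{*n})=R_n^*+\gamma E_\theta U_n-e_n(\theta),\qquad0\le e_n(\theta)\le\sum_{i:\theta_i>0}E_\theta\frac1{T_i+1},\tag{11}$$

where $R_n^*=n-n\psi(n)-k\gamma+\log\big(\Gamma(n+k/2)/\Gamma(k/2)\big)$.

Each summand in (11) is at most $\min(1,1/(n\theta_i))$. Under Jeffreys' prior, the beta marginals satisfy $P(\theta_i\le v)\lesssim\sqrt{kv}$. The prior mean of $e_n$ is thus $O(z_n^2)$. The same holds for Jeffreys' prior on a facet of the simplex. In particular, the Bayes risk of Jeffreys' prior is at least $R_n^*-Cz_n^2$.

### Part 1. Upper Bound

Under $m^*$, the probability that $j$ specified letters are absent from $X^N$ is

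$$p_j=\prod_{l=0}^{N-1}\Big(1-\frac j{2l+k}\Big)\le(1+2N/k)^{-j/2}.\tag{12}$$

Since $e^\gamma-1<\sqrt2$, it follows that

$$Z:=E_{m^*}e^{\gamma U_N}=\sum_j\binom kj(e^\gamma-1)^jp_j\le e^{z_N^2}.$$

Define $dQ=Z^{-1}e^{\gamma U_N}dm^*$. For $n\ge N$ we have $U_n\le U_N$, so (11) gives $D(p_\theta^n\|Q^n)\le R_n^*+z_N^2$ for all $\theta$. Consequently, for all $n,N\ge1$,

$$R_n=R_n^*+O(z_n^2),\qquad\Pi_k(\{n\ge N\})\lesssim z_N^2.\tag{13}$$

### Part 2. Lower Bound

Suppose $Q$ has excess at most $\Pi$ at every $n\ge N$. By (1) and (13), $D(m^{*n}\|Q^n)\le\Pi+Cz_n^2$. The left side is nondecreasing in $n$, so

$$D(m^{*N}\|Q^N)\le\Pi.\tag{14}$$

Choose a facet uniformly at random and draw $\theta$ from Jeffreys' prior on it. On strings of length $N$, the resulting mixture is $\bar m=m^{*N}U_N/(kp_1)$. Averaging (11) over this prior and using (13), we obtain

$$E_{\bar m}\log(Q^N/m^{*N})\ge\gamma-\Pi-Cz_N^2.$$

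Put $m_\eta=(1-\eta)m^{*N}+\eta\bar m$ for $0\le\eta\le1$. Since $p_2\le p_1^2$, we have $\operatorname{Var}_{m^*}U_N\le kp_1$. Bounding divergence by $\chi^2$ distance gives

$$\eta(\gamma-Cz_N^2)-\Pi\le E_{m_\eta}\log\frac{Q^N}{m^{*N}}\le D(m_\eta\|m^{*N})\le\frac{\eta^2}{kp_1}.$$

If $N/k^3$ is large, then $\gamma-Cz_N^2\ge\frac12$, and the choice $\eta=kp_1/4$ gives $\Pi\ge kp_1/16$. Applying $(1-1/v)^2\ge(v-2)/v$ to the factors with $l\ge1$ in (12) shows that $p_1\ge\frac12\sqrt{k/(2N+k)}$. Hence $\Pi\gtrsim z_N^2$. The remaining $N\ge k^3$ follow because the price is nonincreasing in $N$.

### Part 3. No Sequential Code Is Asymptotically Minimax

If the excess of $Q$ tends to zero, then (14) and monotonicity force $D(m^{*N}\|Q^N)=0$ for every $N$. Thus $Q=m^*$. By (11) and (13), its excess at a vertex tends to $(k-1)\gamma$, which is the gap found in [1]. This contradiction completes the proof of Theorem 2. ∎

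## Appendix

### Proof of Proposition 1

Unless stated otherwise, $\Lambda\sim W_\sigma$ and $Y$ is the channel output. Put

$$g(y)=\log\big(y!\,\nu(y)\big),\qquad r_y=E[\Lambda\mid Y=y]=e^{g(y+1)-g(y)},\qquad v_y=r_{y+1}-r_y.$$

Then $\operatorname{Var}(\Lambda\mid Y=y)=r_yv_y$, so $r_y$ is nondecreasing and $g$ is convex. For $\lambda>0$,

$$d(\lambda)=\lambda\log\lambda-\lambda-E_\lambda g(Y),\quad d'(\lambda)=E_\lambda\log\frac\lambda{r_Y},\quad d''(\lambda)=\frac1\lambda-E_\lambda\log\frac{r_{Y+1}}{r_Y}.$$

At positive support points, (2) implies $d'=\beta$ and $d''\le0$. We also use the identity [10]

$$E_\lambda\psi(Y+1)=\log\lambda+\mathsf E(\lambda),\qquad\mathsf E(\lambda)=\int_\lambda^\infty\frac{e^{-u}}u\,du\le\frac{e^{-\lambda}}\lambda.\tag{15}$$

*Step 1. Comparison with a gamma input.* The gamma input of shape $\frac12$ and mean $\sigma$ has output

$$\nu^*(y)=\sqrt p\,\omega_y(1-p)^y,\qquad p=\frac1{1+2\sigma},\quad\omega_y=\binom{2y}y4^{-y}.$$

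Put $f(\lambda)=-\gamma-\frac12\log p-\lambda\log(1-p)$. By (3) and (15),

$$D(\pi_\lambda\|\nu^*)=f(\lambda)+\gamma e^{-\lambda}-\lambda\mathsf E(\lambda)-E_\lambda\varepsilon_Y.$$

We have $\int_0^\infty\sqrt{\lambda/\pi}\,\mathsf E(\lambda)\,d\lambda=\frac13$ and $\sum_{y\ge1}\omega_y/y=2\log2$. Since $\frac13+\frac16\log2<0.45$, the gamma input has information at least $f(\sigma)+(\gamma-0.45)\sqrt p$ for large $\sigma$.

In the other direction, multiply $\nu^*(0)$ by $e^\gamma$, normalize, and use the result as $q$ in (1). This gives $\mathcal C(\sigma)\le f(\sigma)+(e^\gamma-1)\sqrt p$. Therefore $\mathcal C(\sigma)=\frac12\log\sigma+o(1)$, and by (1) and (2),

$$D(\nu^*\|\nu)\le(e^\gamma-1-\gamma+0.45)\sqrt p.\tag{16}$$

By (2), $\beta$ is a supergradient of $\mathcal C$ at $\sigma$. Comparing with $\mathcal C((1\pm\epsilon)\sigma)$ yields

$$\sigma\beta\to\tfrac12,\qquad F=\tfrac12\log(\sigma/e)+o(1).\tag{17}$$

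If the least support point $\lambda_0$ were positive, then $r_y\ge\lambda_0$ would give $d'(\lambda_0)\le0<\beta$. Hence $0$ is in the support and $\nu(0)=e^{-F}$. This proves (a).

*Step 2. Pointwise estimates.* Suppose $I_j=[j^2,(j+1)^2]$ meets the support, and let $\lambda_0$ be the least support point in it. For $\lambda\in I_j$ with $\lambda\ge\lambda_0$, we have $\ell(\lambda_0,\lambda)\le2(\sqrt\lambda-\sqrt{\lambda_0})^2\le2$. Keep only the part of $\nu$ that comes from $I_j$. Convexity of divergence gives $F+\beta\lambda_0=d(\lambda_0)\le2-\log W(I_j)$, so

$$W(I_j)\le e^{2-F-\beta j^2}.\tag{18}$$

In particular $Ee^{c\Lambda/\sigma}\lesssim1$. Write $\bar y=y+1$ and $B_y=\sqrt{1+y/\sigma}$, so that $B_y\le\sqrt{\bar y}$. Summing the bound $\pi_\lambda(y)\le\pi_y(y)e^{-(\sqrt\lambda-\sqrt y)^2}$ against (18), we obtain

$$\nu(y)\le C_0e^{-F-cy/\sigma}\pi_y(y)\lesssim\frac{e^{-cy/\sigma}}{\sqrt{\sigma\bar y}}.\tag{19}$$

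For each fixed $a,b\ge0$, it follows that

$$E[B_Y^b\bar Y^a]\lesssim\sigma^a,\qquad E[B_Y^b/\bar Y]\lesssim\sigma^{-1/2}.\tag{20}$$

For a bound in the other direction, put

$$H(y)=\log\frac{C_0e^{-F}\pi_y(y)}{\nu(y)}=\log C_0-F+y\log y-y-g(y)\ge0.$$

By (2), $E_\lambda H(Y)=\log C_0-F+d(\lambda)+E_\lambda\ell(Y,\lambda)\lesssim1+\lambda/\sigma$. The law $\pi_{\bar y}$ gives probability at least $\frac14$ to $[\bar y,\bar y+2\sqrt{\bar y}]$. So some integer $y_1$ in that interval has $H(y_1)\lesssim B_y^2$. With $y_2=2y_1-y$, convexity of $g$ gives

$$H(y)\le H(y)+H(y_2)\le2H(y_1)+\ell(y,y_1)+\ell(y_2,y_1)\lesssim B_y^2.\tag{21}$$

By (18) and Bayes' rule, $P(|\sqrt\Lambda-\sqrt y|\ge u\mid Y=y)\lesssim e^{H(y)-u^2/2}$. Hence

$$E\big[|\Lambda-y|^j\mid Y=y\big]\lesssim B_y^j\,\bar y^{j/2}\qquad(j=1,2,3).$$

Also $\bar y\log r_y\ge g(\bar y)-g(0)\ge\bar y\log\bar y-C\bar y$ by (21). Put $s_y=r_y-y$, and let $\kappa_y$ be the third central moment of $\Lambda$ given $Y=y$. We conclude that

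$$r_y\asymp\bar y,\quad|s_y|\lesssim B_y\sqrt{\bar y},\quad v_y\lesssim B_y^2,\quad|\kappa_y|\lesssim B_y^3\bar y^{3/2},\quad|v_{y+1}-v_y|\lesssim\frac{B_y^3}{\sqrt{\bar y}}.\tag{22}$$

The last bound uses $r_{y+1}(v_{y+1}-v_y)=\kappa_y/r_y-2v_y^2$, which follows from $E[\Lambda^3\mid Y=y]=r_yr_{y+1}r_{y+2}$.

*Step 3. Two expansions of capacity.* By (1), the information of the input $t\Lambda$ is

$$i(t)=E\,d(t\Lambda)-D(\nu^t\|\nu).$$

The exponential tail of $\Lambda$ permits differentiating twice. The score of $\nu^t$ at $t=1$ is $-s_Y$. Thus $i'(1)=\beta\sigma$ and

$$K:=-i''(1)=Es_Y^2-E[\Lambda^2d''(\Lambda)]\ge Es_Y^2.$$

Substitute the formula for $d''$ and use $\sigma=E(\Lambda-Y)^2=Es_Y^2+E[r_Yv_Y]$. This gives

$$K=E\big[r_Y\,\ell(r_{Y+1},r_Y)\big]\le\tfrac12Ev_Y^2\lesssim1.\tag{23}$$

Let $V=\operatorname{Var}Y$ and $\alpha=\sigma^2/V$. Using the law proportional to $\nu(y)e^{by}$ in (1), together with (2), gives

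$$\mathcal C(t\sigma)\le F+(\beta-b)t\sigma+\log Ee^{bY}.$$

Take $b=(t-1)\sigma/V$. Up to errors $o((t-1)^2)$ at fixed $\sigma$, we obtain

$$i(t)=\mathcal C(\sigma)+\beta\sigma(t-1)-\frac K2(t-1)^2\le\mathcal C(t\sigma)\le\mathcal C(\sigma)+\beta\sigma(t-1)-\frac\alpha2(t-1)^2.\tag{24}$$

*Step 4. The two curvatures nearly agree.* Since $Es_Y=0$ and $E[Ys_Y]=-\sigma$, the residual of $s_Y$ after linear regression on $Y$ is

$$\rho_y=s_y+\alpha(y/\sigma-1).$$

It satisfies $E\rho_Y^2=Es_Y^2-\alpha\le K-\alpha$. In particular $\alpha\le K$. Put

$$\eta=\sigma^{-1/2}+\sigma^{-1/4}\sqrt{K-\alpha},$$

which tends to zero by (23). We show that $K\le\frac12+C\eta$ and $\alpha\ge\frac12-C\eta$.

For the first inequality, note that $v_y-1\le\rho_{y+1}-\rho_y$. Put $b_y=\nu(y)(v_y+1)$ and $b_{-1}=0$. Summation by parts gives

$$Ev_Y^2-1\le\sum_y\rho_y(b_{y-1}-b_y).$$

Since $\nu(y-1)/\nu(y)=y/r_{y-1}$ for $y\ge1$, (22) implies $|b_{y-1}-b_y|\lesssim\nu(y)B_y^3/\sqrt{\bar y}$ for all $y\ge0$. By the Cauchy–Schwarz inequality and (20), the sum is $O(\eta)$. Now (23) gives $K\le\frac12+C\eta$.

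For the second inequality, the condition $d'=\beta$ gives

$$\beta\sigma=E\Big[\Lambda\log\frac\Lambda{r_Y}\Big],\qquad\beta E\Lambda^2=E\Big[\Lambda^2\log\frac\Lambda{r_Y}\Big].\tag{25}$$

In the first identity use (15), $\psi(y+1)\ge\log(y+\frac12)$ and $\log x\le x-1$. We get

$$\beta\sigma\ge-\nu(0)-E\Big[r_Y\log\frac{r_Y}{Y+\frac12}\Big]\ge\frac12-\nu(0)-E\frac{(s_Y-\frac12)^2}{Y+\frac12}.$$

We have $s_y^2\le2|s_y\rho_y|+(s_y-\rho_y)^2$ and $|s_y-\rho_y|\lesssim B_y^2$. So (20), (22) and the Cauchy–Schwarz inequality give $E[s_Y^2/\bar Y]\lesssim\eta$. Hence $\beta\sigma\ge\frac12-C\eta$.

In the second identity of (25), use $x^2\log x\le(x-1)+\frac32(x-1)^2+\frac13(x-1)^3$. We get

$$\beta E\Lambda^2\le\tfrac32E[r_Yv_Y]+\tfrac13E[\kappa_Y/r_Y]\le\tfrac32\sigma+C\sqrt\sigma.$$

Therefore $E\Lambda^2\le(3+C\eta)\sigma^2$. Since $V=E\Lambda^2-\sigma^2+\sigma$, this proves $\alpha\ge\frac12-C\eta$.

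The two inequalities give $K-\alpha\lesssim\sigma^{-1/2}+\sigma^{-1/4}\sqrt{K-\alpha}$. Hence $\eta\lesssim\sigma^{-1/2}$, and

$$K=\tfrac12+O(\sigma^{-1/2}),\qquad\alpha=\tfrac12+O(\sigma^{-1/2}).\tag{26}$$

By (24), $\mathcal C'=\beta$, and the lower second symmetric derivative of $\mathcal C$ is locally bounded below. Adding a suitable quadratic therefore makes $\mathcal C$ locally convex. As $\mathcal C$ is also concave, its derivative is locally Lipschitz. Now (24) and (26) give (b).

Part (c) follows from (24) and (26), because (1) and (2) at mean $t\sigma$ give

$$h(\nu_\sigma^t,\nu_{t\sigma})^2\le D(\nu_\sigma^t\|\nu_{t\sigma})\le\mathcal C(t\sigma)-i(t).$$

*Step 5. The probability of a zero count.* Since $d'(0+)=-\infty$, there is a least positive support point $\lambda_1$. For $y\ge1$ we have $r_y\ge\lambda_1$, so

$$g(y)\ge-F+y\log\lambda_1+1_{\{y\ge1\}}\log(r_0/\lambda_1).$$

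Substituting this into $d(\lambda_1)\ge F$ gives

$$\log\frac{\lambda_1}{r_0}\ge\frac{\lambda_1}{1-e^{-\lambda_1}}\ge1+\frac{\lambda_1}2.$$

Hence $\nu(1)/\nu(0)=r_0\le2e^{-2}$.

Put $\tilde\nu=\nu/\sqrt p$. By (17), $\tilde\nu(0)\to e^\gamma=2.331\ldots$, so $\tilde\nu(1)\le0.64$ for large $\sigma$. Write the divergence in (16) as $\sum_y\ell(\nu^*(y),\nu(y))$. Its first term, divided by $\sqrt p$, tends to $e^\gamma-1-\gamma$. Thus, for large $\sigma$,

$$\sum_{y\ge1}\ell\big(\omega_y(1-p)^y,\tilde\nu(y)\big)\le0.46.$$

The inequality $\ell(a,b/3)\ge0$ can be written as $b\le\frac32\ell(a,b)+\frac32a\log3$. For $y\ge2$, it follows that

$$\sum_{j=1}^y\tilde\nu(j)\le0.64+0.69+1.65\sum_{j=2}^y\omega_j\le2.25\sum_{j=1}^y\omega_j,$$

where we used $\omega_1=\frac12$ and $\omega_2=\frac38$. The final bound also holds for $y=1$. Moreover $2.25\le0.97\,\tilde\nu(0)$ for large $\sigma$.

Since $\sum_y\omega_y(1-t)^y=t^{-1/2}$, summation by parts gives, for $0<t\le1$,

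$$\nu^t(0)=\sum_y\nu(y)(1-t)^y\le\nu(0)\big(1+0.97(t^{-1/2}-1)\big)=\frac{\nu(0)}{\sqrt t}\big(1-0.03(1-\sqrt t)\big).$$

Finally, $dF_\sigma/d\sigma=-\sigma\mathcal C''(\sigma)$. Integrating (b) from $t\sigma$ to $\sigma$ gives

$$\frac{\nu_\sigma(0)}{\sqrt t}\le\nu_{t\sigma}(0)\exp\Big(\frac{C(1-\sqrt t)}{\sqrt{t\sigma}}\Big).$$

When $t\sigma$ is large, the last two displays prove (d). ∎

### Proof of Lemma 1

Put $\lambda_i=n\theta_i$. Direct substitution gives

$$E_\theta\log\frac{p_\theta^n(X^n)}{[\nu](X^n)}=\sum_id(\lambda_i)-\log\pi_n(n)+\sum_i\big(E_{\lambda_i}g(Y)-E_\theta g(T_i)\big).\tag{27}$$

The first two terms total at most $kF+n\beta+\frac12\log n+C$.

To bound the last sum, fix a coordinate $\vartheta>0$ and put $\lambda=n\vartheta$. Let $\phi(m)=Eg(\mathrm{Binomial}(m,\vartheta))$. With $\Delta$ the forward difference,

$$\Delta^2\phi(m)=\vartheta^2E\Delta^2g(\mathrm{Binomial}(m,\vartheta))\ge0.$$

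For $N\sim\pi_n$,

$$E(N-m-1)_+-(n-m-1)_+\le E[(N-n)1_{\{N>m\}}]=n\pi_n(m).$$

Multiplying by $\Delta^2\phi(m)$ and summing over $m$ gives

$$E_\lambda g(Y)-\phi(n)=E\phi(N)-\phi(n)\le\frac{\lambda^2}nE_\lambda\Delta^2g(Y).$$

By Poisson summation by parts and (22),

$$E_\lambda\Delta^2g(Y)=E_\lambda\log\frac{Y+2}{Y+1}+\frac1\lambda E_\lambda\Big[(Y-\lambda)\log\frac{r_Y}{\bar Y}\Big]\lesssim\frac1\lambda+\frac1{\sqrt{\lambda\sigma}}.$$

The last sum in (27) is therefore at most $C+C\sqrt k\,M^{-3/2}\sum_i\lambda_i^{3/2}$. Choose

$$\tau(y)=C_1\sqrt k\,M^{-3/2}\,y\sqrt{\min(y,2M)}$$

with $C_1$ a large constant. Since $T_i\le2M$ and $ET_i^{3/2}\ge\lambda_i^{3/2}$, this proves (4).

We also have $\tau(y)\lesssim y/(\sigma\sqrt k)$ and $\tau(y)\lesssim k^{-1}(y/\sigma)^{3/2}$. For large $k$, (19) gives

$$Ee^{2\tau(Y)}\le1+2E[\tau(Y)e^{2\tau(Y)}]\le1+C/k.$$

By (18), the corresponding expectation under $\nu^t$ is continuous at $t=1$. Taking the $k$th power proves (5). ∎

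### Proof of Proposition 2

Let $\sigma=n/k$, so that $\sigma\le k^2$. Take $k$ independent copies $(\Lambda_i,Y_i)$ of $(\Lambda,Y)$, and put $S=\sum\Lambda_i$ and $N=\sum Y_i$. By (20) and (26), $V\asymp\sigma^2$ and $E|Y-\sigma|^3\lesssim\sigma^3$. The characteristic function $\chi$ of $Y$ satisfies

$$|\chi(u)|\le e^{-c\min(\sigma^2u^2,1)}\qquad(|u|\le\pi).$$

For $\sigma|u|$ below a small constant, this follows from Taylor's formula. For the other $u$, the characteristic function of $\nu^*$ has modulus at most $(1+4\sigma^2|1-e^{iu}|^2)^{-1/4}$. By (16), it differs from $\chi$ by $o(1)$, uniformly in $u$, as $\sigma\to\infty$.

Consequently, for $j\ge k/3$,

$$\int_{-\pi}^\pi|\chi|^j\,du\lesssim(\sigma\sqrt k)^{-1},\qquad\int_{-\pi}^\pi u^2|\chi|^j\,du\lesssim(\sigma\sqrt k)^{-3}.\tag{28}$$

Apply Fourier inversion with $u=v/\sqrt{kV}$. Dominated convergence shows that $P(N=n)\sqrt{2\pi kV}\to1$ as $k\to\infty$, uniformly in the stated range. Thus $P(N=n)\asymp(\sigma\sqrt k)^{-1}$. By (28), every point probability of a sum of $\lfloor k/2\rfloor$ counts is $O((\sigma\sqrt k)^{-1})$. The ratio of these two estimates proves (a).

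For (b), take as prior the law of $\theta=(\Lambda_i/S)_{i\le k}$ given $N=n$. Given the $\Lambda_i$ and $N=n$, the counts are multinomial with parameter $\theta$. The mixture is therefore $\mu_n$. Put

$$\varphi(y)=E\Big[\log\frac{\pi_\Lambda(y)}{\nu(y)}\,\Big|\,Y=y\Big]=F-\log C_0+H(y)-E[\ell(y,\Lambda)\mid Y=y].$$

Since $\pi_S(n)\le\pi_n(n)$, the Bayes risk is

$$E\Big[\sum_i\varphi(Y_i)+\log\frac{P(N=n)}{\pi_S(n)}\,\Big|\,N=n\Big]\ge E\Big[\sum_i\varphi(Y_i)\,\Big|\,N=n\Big]-\tfrac12\log\sigma-C.$$

We have $E\varphi(Y)=\mathcal C(\sigma)$. Also $\operatorname{Var}\varphi(Y)\lesssim1$, by (20), (21) and the Chernoff bound $P(\ell(Y,\Lambda)\ge x)\le2e^{-x}$.

Let $\tilde\varphi$ be the residual of $\varphi(Y)$ after regression on $1$ and $Y$. On the event $N=n$,

$$\sum_i\varphi(Y_i)=k\,\mathcal C(\sigma)+\sum_i\tilde\varphi(Y_i).$$

Orthogonality gives $|E[\tilde\varphi(Y)e^{iuY}]|\le\frac12u^2E[|\tilde\varphi(Y)|Y^2]\lesssim\sigma^2u^2$. By Fourier inversion and (28),

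$$\Big|E\Big[\sum_i\tilde\varphi(Y_i)\,\Big|\,N=n\Big]\Big|\lesssim\frac{k\sigma^2(\sigma\sqrt k)^{-3}}{P(N=n)}\lesssim1.$$

The Bayes risk, and hence $R_n$, is thus at least $k\,\mathcal C(\sigma)-\frac12\log\sigma-C$.

For the reverse inequality, apply Lemma 1 with $M=n$. The total weight of $G\cdot[\nu]$ on strings of length $n$ is $P(N=n)E_{\mu_n}G$. Split $G$ into its factors over the two halves of the alphabet. The Cauchy–Schwarz inequality, part (a) and (5) give $E_{\mu_n}G\lesssim1$. After normalization, (4) gives

$$R_n\le k\,\mathcal C(\sigma)+\tfrac12\log n-\log(\sigma\sqrt k)+C=k\,\mathcal C(\sigma)-\tfrac12\log\sigma+C.\qquad∎$$
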